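\documentclass{amsproc}

\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Characteristic polynomials of Heckman-Opdam processes]
{Characteristic polynomials of Heckman-Opdam processes and white noise on
subcritical multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Heckman-Opdam processes of types $A_{N-1}$ and $BC_N$ in the
compact and the non-compact case, as well as their rational analogues. The
multiplicities are fixed, with value $k>1/2$ on the roots $e_i\pm e_j$, and the
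starting points are arbitrary bounded configurations whose empirical measures
converge. We determine the limit law, for $N\to\infty$, of the characteristic
polynomial, integrated against smooth functions of space and time which are
supported where the limiting particle density is positive (and off the walls
in type $BC$). After normalization, its square converges to a two-dimensional
Gaussian multiplicative chaos with parameter $\gamma=\sqrt{2/k}$. The polynomial
itself, with its sign, converges to a white noise whose random intensity is an
explicit weighting of this chaos. The proof uses the martingales given by the
elementary symmetric polynomials and a closed formula for their covariations.
\end{abstract}

\maketitle

\section{Introduction}

For the Hermite, Laguerre and Jacobi ensembles of random matrix theory, the
mean of the characteristic polynomial is a classical orthogonal polynomial.
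This fact has a dynamic version. For multivariate Bessel, Jacobi and
Heckman-Opdam processes, the elementary symmetric polynomials give rise to
martingales. Consequently the mean of the characteristic polynomial solves a
linear equation of heat type and can be read off from the deterministic
freezing limit. This is due to Kornyik, Voit and Woerner \cite{KVW}, Voit
\cite{V}, and R\"osler and Voit \cite{RV}.

Here we pass from the mean to the law, in large dimension. Let $k=\beta/2$ be
the multiplicity which governs the pair interaction, and let $\theta=1/k$. Put
$M=N$ in type $A_{N-1}$ and $M=2N$ in type $BC_N$. Let $\widehat Z_t(x)$ be the
real characteristic polynomial at time $t$, divided by an explicit
deterministic envelope. Let $\mathbb L$ be the set of points $(t,x)$, off the
walls in type $BC$, at which the limiting particle density $a(t,x)/\pi$ is
positive. We prove the following for all $k>1/2$ and all bounded deterministic
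starting configurations with convergent empirical measures. Tested against
functions in $C_c^\infty(\mathbb L)$, and jointly in distribution,
\begin{align}
M^{-\theta}\,\widehat Z_t(x)^2\;&\longrightarrow\;
 \frac{4^\theta\,\Gamma(\theta)}{\Gamma(2\theta)}\;a^{\theta}\mu ,
 \label{intro1}\\
M^{1-\theta/2}\,\widehat Z_t(x)\;&\longrightarrow\;
 \text{white noise with intensity }\;
 \frac{8\pi}{\Gamma(\theta)}\;a^{\theta-3}\mu .\label{intro2}
\end{align}
Here $\mu$ is a Gaussian multiplicative chaos on $\mathbb L$ with parameter
$\gamma=\sqrt{2\theta}$. The condition $k>1/2$ describes precisely the
subcritical phase $\gamma<2$. The factor $M$ gained in \eqref{intro2} expresses
square root cancellation between the $M^2$ microscopic cells of space-time.
See Theorem \ref{main} for the full statement.

Multiplicative chaos for the modulus of a characteristic polynomial at a fixed
time goes back to Webb \cite{We}; see \cite{LN} for circular $\beta$-ensembles.
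The closest results in space-time are those of Bourgade and Falconet \cite{BF}
for the stationary Brownian motion on $U(N)$ and of Keles \cite{Ke} for the
stationary Hermitian Ornstein-Uhlenbeck process. They cover all subcritical
powers of the modulus, but concern $k=1$ in equilibrium. Other groups, dynamics
out of equilibrium and arbitrary temperature are proposed as further
directions in \cite{BF}. For the exponent $2$, statement \eqref{intro1} provides
these three extensions together. Statement \eqref{intro2} is of a different
nature, since it depends on the sign changes. Its closest predecessors concern
the coefficients of characteristic polynomials of circular ensembles. Following
a question in \cite{DG}, conditionally Gaussian limits were found in
\cite{NPS, NPSV, AN}, at a fixed time and for indices which are small compared
with $N$. For exponentials of Gaussian fields, white noise with a chaos as
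intensity occurs in \cite{LRV}.

The method can be summarized as follows. The characteristic polynomial $Z$ has
a linear drift, and the covariation of $Z(z)$ and $Z(z')$ is a Bezoutian of $Z$
and $Z'$. Hence the drift of $|Z(x+i\eta)|^2$ is again linear. At the level of
expectations, closed equations of this kind are familiar from the dualities for
$\beta$-ensembles \cite{D}. We use the equation pathwise, and we show that for
$p$ slightly larger than $1$ the power $|Z|^{2p}$ satisfies a linear
differential inequality. One supermartingale then transports information from
a macroscopic height $\eta$, where a Gaussian limit theorem holds, down to the
real axis. No local law, determinantal formula or matrix model is required.
This is why the starting configurations can be so general.

\medskip
Section 2 introduces the processes, the two identities for $Z$, and the
hydrodynamic limit. In Section 3 we construct $\mu$ and state the theorem.
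Section 4 contains the supermartingale estimate. Sections 5 and 6 are devoted
to \eqref{intro1} and \eqref{intro2}, respectively, and Section 7 to examples.

\section{Heckman-Opdam processes and their characteristic polynomials}

We treat the compact, rational and non-compact cases together and label them
by $\varepsilon=-1,0,1$. Accordingly, put
$$S(z)=2\sin(z/2),\quad S(z)=z,\quad S(z)=2\sinh(z/2),
\qquad\text{and}\qquad s=S'/S .$$
Fix $k>0$ and $k_1,k_2\ge0$, and let $\theta=1/k$. In type $A_{N-1}$ the
Laplacian is
$$L=\Delta+2k\sum_{j=1}^N\sum_{l\ne j}s(x_j-x_l)\,\partial_j .$$
In type $BC_N$ we add to this the operator
$$\sum_{j=1}^N\Bigl(2k\sum_{l\ne j}s(x_j+x_l)+2k_1s(x_j)+4k_2s(2x_j)\Bigr)
\partial_j .$$
Let $M=N$ in type $A$. In type $BC$ let $M=2N$ and $x_{N+j}:=-x_j$.

We denote by $(X_t)_{t\ge0}$ the diffusion with generator $\frac1{kM}L$ on the
closed Weyl chamber or alcove in $\mathbb R^N$; see \cite{Sch, RR, RV}. For
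smooth functions $F$ which are invariant under the (affine) Weyl group,
$F(X_t)$ is a continuous semimartingale with drift $\frac1{kM}LF$. The
covariation of two such processes has the density
$\frac2{kM}\sum_j\partial_jF_1\,\partial_jF_2$. Covariations of complex processes
are always taken bilinear.

The characteristic polynomial is
$$Z_t(z)=e^{-c_Nt}\prod_{j=1}^M S(z-X_{t,j}),\qquad
\text{and we put}\quad G_t=\frac{Z_t'}{MZ_t}.$$
Here $c_N=\frac\varepsilon4(N+\theta)$ in type $A$ and
$c_N=\frac\varepsilon2\bigl(N-1+\theta(1+k_1+2k_2)\bigr)$ in type $BC$. In type
$A$ we further set $b=0$ and
\begin{equation}\label{K}
K[G](z,z')=s(z-z')\bigl(G(z')-G(z)\bigr)+\varepsilon/4 .
\end{equation}
In type $BC$ we set $b(z)=2k_1s(z)+(4k_2+2-2k)s(2z)$, and we add to \eqref{K}
the reflected term $-s(z+z')(G(z)+G(z'))+\varepsilon/4$.

The first identity of the next lemma is the generating function form of the
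martingale results in \cite{KVW, V, RV}.

\begin{lemma}\label{sde}
There are continuous local martingales $W_t(z)$ such that
\begin{align}
dZ_t&=-\tfrac1M\bigl(Z_t''+\theta bZ_t'\bigr)\,dt+dW_t ,\label{dZ}\\
d\langle W(z),W(z')\rangle_t&=2\theta\,Z_t(z)Z_t(z')\,K[G_t](z,z')\,dt .
\label{dW}
\end{align}
\end{lemma}

\begin{proof}
We have $S''=\varepsilon S/4$ and
\begin{equation}\label{add}
s(\alpha)s(\alpha')=s(\alpha-\alpha')\bigl(s(\alpha')-s(\alpha)\bigr)
+\varepsilon/4 .
\end{equation}
Let $P(z)=\prod_{j\le M}S(z-x_j)$. Then $\partial_j\log P(z)$ equals $-s(z-x_j)$
in type $A$ and $-s(z-x_j)+s(z+x_j)$ in type $BC$. Summing \eqref{add} over the
points gives
$$\sum_{j=1}^N\partial_j\log P(z)\,\partial_j\log P(z')=M\,K[G](z,z'),$$
which is \eqref{dW}. For \eqref{dZ} we must show that $LP=-kP''-bP'+kMc_NP$.

In type $A$ we have $\Delta P=\varepsilon NP/4$. After symmetrization in $j,l$,
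\eqref{add} shows that the first order part of $L$ contributes
$$-kP\sum_{j\ne l}\bigl(s(z-x_j)s(z-x_l)-\varepsilon/4\bigr)
=-kP''+\varepsilon kN^2P/4 .$$

In type $BC$ put $y=S(z)^2$ and $y_j=S(x_j)^2$. Then $P=\prod_{j\le N}(y-y_j)$
and
$$L=\sum_j\sigma(y_j)\partial_{y_j}^2+
\sum_j\Bigl(\sum_{l\ne j}\frac{2k\sigma(y_j)}{y_j-y_l}+\sigma_1(y_j)\Bigr)
\partial_{y_j},$$
where $\sigma(y)=4y+\varepsilon y^2$ and
$\sigma_1(y)=(1+2k_2)(2+\varepsilon y)+k_1(4+\varepsilon y)$. The second
derivatives annihilate $P$, and symmetrization yields
$$LP=-k\sigma P_{yy}-\sigma_1P_y
+\varepsilon N\bigl(k(N-1)+1+k_1+2k_2\bigr)P .$$
It remains to insert $\sigma P_{yy}=P''-2s(2z)P'$ and
$\sigma_1P_y=(2k_1s(z)+(4k_2+2)s(2z))P'$.
\end{proof}

Our only assumption on the starting points is the following:
\begin{equation}\label{start}
\begin{gathered}
\text{the $X_{0,j}$ are deterministic and bounded uniformly in $j$ and $N$,}\\
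\text{and }\ \nu^N:=\frac1M\sum_{j=1}^M\delta_{X_{0,j}}\
\text{ converges weakly to some }\nu .
\end{gathered}
\end{equation}
Multiple points are allowed.

Let $\mathbb D$ be the strip $0<\im z<\pi$ if $\varepsilon=1$, and the upper
half plane otherwise. Then $\im s<0$ on $\mathbb D$. Put
$g_0(z)=\int s(z-x)\,d\nu(x)$. The following is a variant of Biane's
subordination \cite{B}.

\begin{lemma}\label{subord}
Let $t\ge0$. For $z\in\mathbb D$, the equation
\begin{equation}\label{omega}
\omega+2t\,g_0(\omega)=z
\end{equation}
has exactly one solution $\omega=\omega_t(z)$ in $\mathbb D$, counted with
multiplicity. For $z\in\mathbb R$ it has at most one.
\end{lemma}

\begin{proof}
Let $z\in\mathbb D$. Every solution has $\im\omega\ge\im z$. Take a wide
rectangle with its bottom at a height in $]0,\im z[$ and its top at height $\pi$
if $\varepsilon=1$, and at a large height otherwise. Away from the real axis
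$g_0$ is bounded, and for $\varepsilon=1$ it is real on the top side. Hence
\eqref{omega} has no solution on the boundary, for any time in $[0,t]$. By the
argument principle the number of solutions is the same as at time $0$. The last
assertion follows by moving a real $z$ slightly into $\mathbb D$.
\end{proof}

Put $g_t=g_0\circ\omega_t$. We define $g_0^N,\omega^N_t,g_t^N$ in the same way from
$\nu^N$. With a branch $\Sigma_0^N=\frac1M\log Z_0$ on $\mathbb D$, let
$$\Sigma_t^N=\Sigma_0^N\circ\omega_t^N+t\,(g^N_t)^2 .$$
Differentiation gives $(\Sigma_t^N)'=g_t^N$ and
$\partial_t\Sigma_t^N=-(g_t^N)^2$. The characteristic through $(t,z)$ is the
segment
\begin{equation}\label{char}
z_\tau=z-2(t-\tau)g_t(z)\qquad(0\le\tau\le t)
\end{equation}
from $\omega_t(z)$ to $z$. On it $g_\tau(z_\tau)$ is constant. We write
$z^N_\tau$ for the analogous segment for $g^N$.

Let $\mathcal C=\mathbb R$ in type $A$ and $\mathcal C=\,]0,\infty[$ in type $BC$
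if $\varepsilon\ge0$. If $\varepsilon=-1$, let $\mathcal C=\,]0,\pi[$ in type
$BC$, and let $\mathcal C$ be an open interval of length $2\pi$ in type $A$. In
the last case $Z_t$ is periodic for even $N$, and along even $N$ we also admit
$\mathcal C=\mathbb R/2\pi\mathbb Z$. The \emph{liquid region} is
$$\mathbb L=\{(t,x)\in\,]0,\infty[\,\times\,\mathcal C:\
\eqref{omega}\text{ with $z=x$ has a solution in }\mathbb D\}.$$
By Lemma \ref{subord} and the implicit function theorem, $\mathbb L$ is open and
$\omega_t(z)$ extends analytically to real $t$ and complex $z$ near each of its
points. For large $N$ the same holds for $\omega^N$ and $\Sigma^N$. Moreover
$g^N\to g$ locally uniformly with all derivatives, both there and on
$[0,\infty[\,\times\mathbb D$. On $\mathbb L$ we put
$$a(t,x)=-\im g_t(x)=\frac{\im\omega_t(x)}{2t}>0,\qquad
\widehat Z_t(x)=Z_t(x)\,e^{-M\re\Sigma_t^N(x)} .$$
The function $a/\pi$ is the limiting particle density. The real function
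$\widehat Z$ is defined on any given compact subset of $\mathbb L$ once $N$ is
large.

\section{The Gaussian field and the limit theorem}

For $z\in\mathbb D$ let $\ell_t(z)=\ell^N_t(z)=\log Z_t(z)-M\Sigma_t^N(z)$, with
the continuous branch for which $\ell_0=0$. Then $G=g^N+\ell'/M$. Lemma
\ref{sde} and Ito's formula give
\begin{equation}\label{dl}
d\ell=\Bigl(-2g^N\ell'-\frac{(\ell')^2}{M}+Q[G]\Bigr)dt+dB,\qquad
d\langle B(z),B(z')\rangle=2\theta K[G](z,z')\,dt ,
\end{equation}
where $dB=dW/Z$ and $Q[G](z)=-G'(z)-\theta b(z)G(z)-\theta K[G](z,z)$. When
$\bar z$ occurs as an argument in a covariation or covariance, all objects are
extended by complex conjugation.

Gaussian limits such as the next one are well known for Dyson's Brownian
motion; see \cite{Sp}, and \cite{HL} for the method of characteristics. We
include the short proof for the present setting.

\begin{lemma}\label{clt}
Under \eqref{start}, $\ell^N$ converges in distribution, locally uniformly on
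$[0,\infty[\,\times\mathbb D$, to a Gaussian field $\lambda$ with
$$\mathbb E\lambda_t(z)=\int_0^tQ[g_\tau](z_\tau)\,d\tau,\qquad
\operatorname{Cov}\bigl(\lambda_t(z),\lambda_{t'}(z')\bigr)
=2\theta\int_0^{t\wedge t'}\!K[g_\tau](z_\tau,z'_\tau)\,d\tau .$$
The covariance is bilinear, and $z'$ lies in $\mathbb D$ or its mirror image.
\end{lemma}

\begin{proof}
On compact subsets of $\mathbb D$, the functions $G$, $Q[G]$, $K[G]$ and their
derivatives are bounded uniformly over all configurations and all $N$. Indeed,
they are built from averages of translates of $s$ and of their products. The
characteristics issuing from a compact set of points $(t,z)$ stay in such a
subset. Differentiate \eqref{dl} in $z$ and follow a characteristic. This gives
$$d\bigl[\ell'_\tau(z^N_\tau)\bigr]
=\bigl(-2G_\tau'\,\ell'_\tau+Q[G_\tau]'\bigr)(z^N_\tau)\,d\tau
+dB'_\tau(z^N_\tau).$$
By the inequalities of Gronwall and Burkholder, all moments of $\ell'_t(z)$ are
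bounded, locally uniformly in $(t,z)$ and uniformly in $N$. By Cauchy's formula,
$G-g^N$ and its derivatives are therefore $O(1/M)$ in every $L^q$. Integrating
\eqref{dl} along the characteristic, we obtain
\begin{equation}\label{lin}
\ell_t(z)=\int_0^tQ[g_\tau](z_\tau)\,d\tau+\int_0^tdB_\tau(z^N_\tau)+o(1)
\qquad\text{in every }L^q .
\end{equation}
The covariations of these stochastic integrals are bounded and converge in
probability to the stated constants. The martingale central limit theorem gives
convergence of the finite-dimensional distributions. Finally, for fixed $z$ the
drift and the covariation density in \eqref{dl} have bounded moments. Together
with the bound for $\ell'$, this yields tightness by Kolmogorov's criterion.
\end{proof}

We next construct the chaos. We use the following consequence of Kahane's
convexity inequality \cite{Ka} and Shamov's approximation theorem \cite{Sh}. Let
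$Y_\eta$ ($\eta>0$) be jointly Gaussian, centered, continuous fields on a disc in
$\mathbb R^2$. Suppose that
$$\mathbb E\,Y_\eta(\mathsf p)Y_{\eta'}(\mathsf p')
=-\gamma^2\log\bigl(\eta+\eta'+|\mathsf p-\mathsf p'|\bigr)+O(1)
\qquad\text{with }\gamma<2,$$
and that these covariances converge off the diagonal as $\eta,\eta'\to0$. Then
the measures $\exp(Y_\eta-\frac12\mathbb EY_\eta^2)\,d\mathsf p$, applied to a
bounded function, converge in $L^1$. The limit is the Gaussian multiplicative
chaos of the limit field, with parameter $\gamma$.

\begin{lemma}\label{gmc}
Let $k>1/2$. There is a random measure $\mu$ on $\mathbb L$, measurable with
respect to $\lambda$, such that
$$\int f\,d\mu=\lim_{\eta\to0}\ \eta^\theta\iint f(t,x)\,
\bigl|e^{\lambda_t(x+i\eta)}\bigr|^2\,dx\,dt\qquad\text{in }L^1
\qquad(f\in C_c(\mathbb L)).$$
It is a Gaussian multiplicative chaos with parameter $\gamma=\sqrt{2\theta}$, and
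its mean has a positive continuous density.
\end{lemma}

\begin{proof}
Let $t\le t'$. Since $\dot z_\tau=2g_\tau(z_\tau)$, the covariance in Lemma
\ref{clt} equals
\begin{equation}\label{cov}
\theta\log\frac{S(z_0-z_0')}{S(z-z'_t)}+\frac{\theta\varepsilon t}2
\end{equation}
in type $A$. In type $BC$ one adds the same expression with $z'_\tau$ replaced by
$-z'_\tau$.

Let $(t,z)$ and $(t',z')$ be close to a point of $\mathbb L$, with $z=x+i\eta$,
$z'=x'+i\eta'$ and $\eta,\eta'\ge0$. The mean of $\lambda$ and the reflected terms
are continuous up to the real axis. So is \eqref{cov}, because
$\omega\mapsto\omega+2tg_0(\omega)$ is locally biholomorphic and maps $z_0,z_0'$
to $z,z_t'$. A singularity appears only when $z'$ is conjugated. By
\eqref{char},
$$\operatorname{Cov}\bigl(2\re\lambda_t(z),2\re\lambda_{t'}(z')\bigr)
=-2\theta\log\bigl|z-\overline{z'}+2(t'-t)\overline{g_{t'}(z')}\bigr|
+\text{a continuous function}.$$
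As $a>0$, the modulus is comparable to $\eta+\eta'+|t-t'|+|x-x'|$. In particular,
$\eta^\theta\,\mathbb E|e^{\lambda_t(x+i\eta)}|^2$ converges locally uniformly to a
positive function. Since $2\theta<4$, the quoted result applies.
\end{proof}

We can now state the main result. For test functions, $f_N\to f$ means uniform
convergence of all derivatives, with supports in a fixed compact set.

\begin{theorem}\label{main}
Consider type $A$ or $BC$ and $\varepsilon\in\{-1,0,1\}$. Fix $k>1/2$ and
$k_1,k_2\ge0$, and assume \eqref{start}. For real $f\in C_c^\infty(\mathbb L)$ and
$N\to\infty$,
\begin{align}
M^{-\theta}\iint f\,\widehat Z^{\,2}\,dx\,dt&\;\longrightarrow\;
\frac{4^\theta\,\Gamma(\theta)}{\Gamma(2\theta)}\int f\,a^\theta\,d\mu ,
\label{T1}\\
M^{1-\theta/2}\iint f\,\widehat Z\,dx\,dt&\;\longrightarrow\;\mathcal W(f) .
\label{T2}
\end{align}
Here, conditionally on $\lambda$, the family $(\mathcal W(f))_f$ is centered
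Gaussian with
$$\mathbb E\bigl(\mathcal W(f_1)\mathcal W(f_2)\mid\lambda\bigr)
=\frac{8\pi}{\Gamma(\theta)}\int f_1f_2\,a^{\theta-3}\,d\mu .$$
The convergence is in distribution, jointly for finitely many $f$ and jointly
with $\ell^N\to\lambda$. On the left-hand sides, $f$ may be replaced by
$f_N\to f$.
\end{theorem}

The proof occupies the next three sections, in which $0<\theta<2$. By
Skorokhod's theorem we realize all processes on one probability space so that
$\ell^N\to\lambda$ almost surely. As $\ell^N$ determines $Z$, no law is changed.
Martingales always refer to the filtration of the $N$-th process.

\section{An estimate up to the real axis}

Fix a point of $\mathbb L$. Choose a closed disc $\mathcal B\subset\mathbb L$ of
radius $\rho$ around it and $\eta_*\in\,]0,1/2[$ with the following property.
For large $N$, the function $\Sigma^N_t(x+i\eta)$ is defined for
$(t,x)\in\mathcal B$ and $|\eta|\le\eta_*$, and
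$$g^N=V-iA\qquad\text{with real $V$ and }A\ge c_0>0 .$$
By a \emph{coefficient} we mean a deterministic smooth function which is bounded
together with each derivative, uniformly in $N$. We take $\mathcal B$ and
$\eta_*$ so small that $V$, $A$, $b$ and, in type $BC$, the factors $s(z+z')$ are
coefficients. Constants $C,c>0$ do not depend on $N$. Put
$$\Psi_t=Z_te^{-M\Sigma^N_t},\qquad \Psi^*_t=|\Psi_t|+|\Psi_t'|/M,\qquad
\bar\eta=\eta+1/M .$$
Thus $\Psi=e^\ell$ for $\eta>0$, and $|\Psi|=|\widehat Z|$ for $\eta=0$. The
function $|Z_t(x+i\eta)|$ is even in $\eta$, and it increases for $\eta>0$
because $\im s<0$. Hence
\begin{equation}\label{mono}
|\Psi_t(x+i\eta)|\le e^{CM(\eta'-\eta)}\,|\Psi_t(x+i\eta')|
\qquad(|\eta|\le\eta'\le\eta_*).
\end{equation}

\begin{lemma}\label{ito}
Let $p\ge1$, $\eta>0$, $H=\re\ell_t(x+i\eta)$ and $u=|\Psi_t(x+i\eta)|^{2p}$.
There are coefficients $e_0,e_1,e_2$ such that the drift of $u$ is
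\begin{equation}\label{drift}
\frac{D_p}M+\Bigl(2A+\frac{p\theta}{M\eta}\Bigr)u_\eta-2Vu_x
+\frac{2p^2\theta A}{\eta}\,u+e_0u+\frac{e_1u_x+e_2u_\eta}{M},
\end{equation}
where $D_p=2p\bigl(H_\eta^2-H_x^2+(1+\theta(p-1))H_{\eta\eta}\bigr)u$. Moreover,
$D_1=\frac12(u_{\eta\eta}-u_{xx})$, and
\begin{equation}\label{ineq}
D_p\le\kappa_1u_{\eta\eta}+\kappa_2u_{xx}
\end{equation}
whenever $\kappa_1-\kappa_2=1+\theta(p-1)$, $2p\kappa_1\ge1$ and
$2p\kappa_2\ge-1$.
\end{lemma}

\begin{proof}
We have $u=e^{2pH}$, $\ell'=H_x-iH_\eta$ and $\re\ell''=-H_{\eta\eta}$. Write
$\equiv$ for equality up to a combination of $1$, $H_x/M$ and $H_\eta/M$ with
coefficients. From \eqref{K} and $G=g^N+\ell'/M$ we get
$$K[G](z,z)\equiv-\frac{\ell''}M,\qquad
K[G](z,\bar z)\equiv\frac1\eta\Bigl(A+\frac{H_\eta}M\Bigr),\qquad
Q[G]\equiv(\theta-1)\frac{\ell''}M .$$
By \eqref{dl}, the drift of $H$ is therefore
$$\equiv-2VH_x+2AH_\eta
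+\tfrac1M\bigl(H_\eta^2-H_x^2+(1-\theta)H_{\eta\eta}\bigr),$$
and $d\langle H\rangle=\theta\bigl(\re K[G](z,z)+K[G](z,\bar z)\bigr)dt$. Now
\eqref{drift} follows from $du=u\,(2p\,dH+2p^2d\langle H\rangle)$. The remaining
claims follow from
$$u_{\eta\eta}=(4p^2H_\eta^2+2pH_{\eta\eta})u,\qquad
u_{xx}=(4p^2H_x^2-2pH_{\eta\eta})u .\qedhere$$
\end{proof}

For $p\ge1$, $u$ is a $C^2$ function of $z$ and of the finitely many
coefficients of the polynomial $Z$, also at $\eta=0$. We may thus apply Ito's
formula to integrals of $u$ over $x$ and $\eta$. Against a weight which vanishes
like a positive power of $\eta$, each term of \eqref{drift} is integrable.

We now fix $p\in\,]1,2[$ and $r>p^2\theta$ such that
\begin{equation}\label{delta}
0<\delta:=2+\theta-\frac{2+r}{p}<\theta ,
\end{equation}
and such that \eqref{ineq} holds with $\kappa_1=p\theta/r$. To see that this is
possible, note that $\delta=(p-1)(2/p-\theta)$ for $r=p^2\theta$, and that
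$(\kappa_1,\kappa_2)\to(1,0)$ as $(p,r)\to(1,\theta)$. Since $\theta<2$, it
suffices to take first $p$ close to $1$ and then $r$ close to $p^2\theta$.

\begin{lemma}\label{apriori}
There are an open disc $\mathcal U$ with the same center as $\mathcal B$, a
number $\eta^*>0$ and a tight sequence of random variables $\Lambda_N$ such that,
for large $N$ and all $0\le\eta\le\eta^*$,
\begin{equation}\label{bounds}
\begin{aligned}
\sup_{(t,x)\in\mathcal U}\Psi^*_t(x+i\eta)^{2p}&\le\Lambda_N\,\bar\eta^{\,-2-r},\\
\iint_{\mathcal U}\Psi_t^*(x+i\eta)^{2p}\,dx\,dt&\le\Lambda_N\,\bar\eta^{\,-r}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta(t,x,\eta)\ge0$ be smooth with compact support in
$\mathcal B^\circ\times[0,\eta_*[$, and put
$$J_t=\iint_{\eta>0}u\,\zeta\,\eta^r\,dx\,d\eta .$$
Our choice of $\kappa_1$ gives
$\kappa_1u_{\eta\eta}+p\theta u_\eta/\eta=\kappa_1\eta^{-r}(\eta^ru_\eta)_\eta$.
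We insert \eqref{ineq} into \eqref{drift} and integrate by parts. As $r>0$, there
are no boundary terms. Hence the drift of $J$ is at most
$\iint u\,(\mathcal T\zeta)\,\eta^r\,dx\,d\eta$, where $\mathcal T$ is a linear
differential operator of the form
\begin{align*}
\mathcal T\zeta={}&\zeta_t+2V\zeta_x-2A\zeta_\eta
+\frac{\kappa_1}M\Bigl(\zeta_{\eta\eta}+\frac r\eta\zeta_\eta\Bigr)
+\frac{\kappa_2}M\zeta_{xx}\\
&-\frac{2(r-p^2\theta)A}{\eta}\,\zeta
+O\Bigl(\zeta+\frac{\zeta}{M\eta}+\frac{|\zeta_x|+|\zeta_\eta|}M\Bigr).
\end{align*}

\emph{Step 1: a weight.} Let $d(t,x)$ be the distance to the center of
$\mathcal B$. With small constants $h_0,\alpha>0$ put
$$h=h_0\Bigl(\frac{4d^2}{\rho^2}-1\Bigr),\qquad
E(y)=\frac1{1+e^{-\alpha y}},\qquad \zeta_1=E\bigl(M(\eta-h)\bigr).$$
Then $0\le E'\le\alpha E$ and $|E''|\le\alpha E'$. Consequently,
$$\mathcal T\zeta_1\le ME'\cdot(-2c_0+Ch_0+C\alpha)
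+\frac{\zeta_1}\eta\Bigl(-2(r-p^2\theta)c_0+\kappa_1r\alpha+C\eta+\frac CM\Bigr).$$
We decrease $\eta_*$ and choose $\alpha$ and $h_0\le\eta_*$ so small that
$\mathcal T\zeta_1\le-c\,\zeta_1/\eta$ for large $N$.

\emph{Step 2: a supermartingale.} Let $\zeta=\zeta_1\zeta_2(t,x)\zeta_3(\eta)$.
Here $\zeta_2\ge0$ is supported in $\mathcal B^\circ$ and equals $1$ on
$\{h\le h_0\}$, and $\zeta_3\ge0$ is supported in $[0,\eta_*[$ and equals $1$ on
$[0,\eta_*/2]$. Then
$$\mathcal T\zeta\le-c\,\zeta/\eta+C\zeta_1\mathbf 1_{\mathcal Z},\qquad
\mathcal Z=\{h\ge h_0\}\cup\{\eta\ge\eta_*/2\}.$$
Fix a small $\eta_0\in\,]0,h_0/2[$. Let $U_t$ be the supremum of $u$ over the
points of $\mathcal B\times[\eta_0,\eta_*]$ with time at most $t$. At points of
$\mathcal Z$ with $\eta<\eta_0$ we have $h-\eta\ge h_0/2$. So \eqref{mono} gives
$$u\,\zeta_1\le U_t\,e^{2pCM\eta_0-\alpha Mh_0/2}\le U_t$$
there, if $\eta_0$ is small enough. For $\eta\ge\eta_0$ the bound
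$u\zeta_1\le U_t$ is trivial. Hence the drift of $J$ is at most
$CU_t-c\iint u\,\zeta\,\eta^{r-1}dx\,d\eta$.

Let $[t_0,t_1]$ be the time range of $\mathcal B$, so that $J_{t_0}=0$. For
$\Lambda>0$ consider the process
$$J_t+c\int_{t_0}^t\!\iint u\,\zeta\,\eta^{r-1}dx\,d\eta\,d\tau
+C\Lambda\,(t_1-t),$$
stopped as soon as $U_t\ge\Lambda$. It is a nonnegative local supermartingale,
hence a supermartingale, with initial value $C\Lambda(t_1-t_0)$. By Lemma
\ref{clt}, the variables $U_{t_1}$ are tight. The maximal inequality now shows
that
\begin{equation}\label{tight}
\sup_t\iint u\,\zeta\,\eta^r\,dx\,d\eta
+\iiint u\,\zeta\,\eta^{r-1}\,dx\,d\eta\,dt\qquad\text{is tight.}
\end{equation}
Note that $\zeta\ge1/2$ for $d\le\rho/2$ and $\eta\le\eta_*/2$.

\emph{Step 3.} Apply Cauchy's estimate and subharmonicity on the disc of radius
$\bar\eta/2$ around $x+i\eta$. By \eqref{mono}, this disc may be shifted upwards
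by $1/M$ at the cost of a constant factor. Hence
$$\Psi^*_t(x+i\eta)^{2p}\le C\,\bar\eta^{\,-2}
\iint_{|z'-x-i\bar\eta|\le\bar\eta/2}|\Psi_t(z')|^{2p}\,dx'\,d\eta' .$$
On the last disc, $\eta'=\im z'$ is comparable to $\bar\eta$. So \eqref{tight}
implies \eqref{bounds} with $\mathcal U=\{d<\rho/4\}$ and small $\eta^*$.
\end{proof}

\section{The squared characteristic polynomial}

From now on $u=|\Psi|^2$, while $p,r,\delta$ remain as in \eqref{delta}. Let $a_N$
and $v_N$ be the values of $A$ and $V$ at $\eta=0$, so that $a_N\to a$. Lemma
\ref{ito} with exponent $1$ shows that the drift of $u$ is
$\mathcal Au+\mathcal Eu$, where
\begin{align*}
\mathcal A&=\frac1{2M}\partial_\eta^2
+\Bigl(2a_N+\frac\theta{M\eta}\Bigr)\partial_\eta+\frac{2\theta a_N}\eta ,\\
\mathcal E&=-\frac1{2M}\partial_x^2+e_0+e_1\partial_x
+\Bigl(e_2\eta+\frac{e_3}M\Bigr)\partial_\eta
\end{align*}
with new coefficients $e_j$. The Kummer function
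$$\phi(y)=\frac{4^\theta}{\Gamma(\theta)}\int_0^1
e^{-4y\sigma}\sigma^{\theta-1}(1-\sigma)^{\theta-1}\,d\sigma$$
satisfies $\frac12\phi''+(2+\frac\theta y)\phi'+\frac{2\theta}y\phi=0$. Put
$q(y)=y^\theta\phi(y)$. The integral shows that $q>0$ on $]0,\infty[$, that
$q(y)\to1$ as $y\to\infty$, and that each $(y\partial_y)^jq$ is bounded.

\begin{lemma}\label{flux}
On $\mathcal U\times\,]0,\infty[$, vaguely in probability,
$$M^{-\theta}\,|\Psi_t(x+iy/M)|^2\,dt\,dx\,dy\;\longrightarrow\;
a^\theta\phi(ay)\,d\mu(t,x)\,dy .$$
\end{lemma}

\begin{proof}
The function
$\Phi=(Ma_N)^\theta\phi(Ma_N\eta)=\eta^{-\theta}q(Ma_N\eta)$ satisfies
$\mathcal A\Phi=0$. With $w=\eta^{2\theta}e^{4Ma_N\eta}$ we therefore have
$$\mathcal Au=\frac1{2Mw\Phi}\bigl(w\Phi^2\,(u/\Phi)_\eta\bigr)_\eta .$$
Let $\chi_1,\chi_2$ be the distribution functions of smooth probability
densities with compact support in $]0,\infty[$ and $]1,2[$, respectively. For
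small $\eta_1>0$ and large $M$, the function
$\chi(\eta)=\chi_1(M\eta)-\chi_2(\eta/\eta_1)$ is supported in $[c/M,2\eta_1]$ and
satisfies $|\eta\chi'|\le C$. Define
$$\psi=2Mw\Phi\int_\eta^\infty\frac{\chi}{w\Phi^2}\,d\eta'
=2M\eta^\theta q(Ma_N\eta)\int_0^\infty
\frac{e^{-4Ma_N\sigma}\,\chi(\eta+\sigma)}{q(Ma_N(\eta+\sigma))^2}\,d\sigma .$$
Since $w$ vanishes at $0$, two integrations by parts give
\begin{equation}\label{green}
\int_0^\infty\psi\,\mathcal Au\,d\eta=-\int_0^\infty\chi'\,\frac u\Phi\,d\eta .
\end{equation}
In the second expression for $\psi$, the denominator is bounded below on the
support of $\chi$. It follows that $\psi$, $\eta\psi_\eta$, $\psi_t$, $\psi_x$ and
$\psi_{xx}$ are $O(\eta^\theta)$, with constants independent of $M$ and $\eta_1$.
They vanish for $\eta\ge2\eta_1$.

Let $f\in C_c^\infty(\mathcal U)$ be real. Ito's formula for
$\iint f\psi u\,dx\,d\eta$, together with \eqref{green}, yields
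\begin{equation}\label{balance}
\iiint f\chi'\,\frac u\Phi\,d\eta\,dx\,dt
=\iiint u\,(\partial_t+\mathcal E^*)(f\psi)\,d\eta\,dx\,dt+\mathcal M .
\end{equation}
Here $\mathcal E^*$ is the formal adjoint, and $\mathcal M$ is the terminal value
of the local martingale with differential
$2\re\iint f\psi u\,dB(x+i\eta)\,dx\,d\eta$.

We have $(\partial_t+\mathcal E^*)(f\psi)=O(\eta^{\theta-1}\bar\eta)$. By
\eqref{bounds} and H\"older's inequality,
$\iint_{\mathcal U}u\,dx\,dt\le C\Lambda_N^{1/p}\bar\eta^{\,-r/p}$. Also
$1-r/p\ge\delta-\theta$ and $\delta<\theta$ by \eqref{delta}. So the integral on
the right of \eqref{balance} is at most
$$C\Lambda_N^{1/p}\int_0^{2\eta_1}\eta^{\delta-1}d\eta
\le C\Lambda_N^{1/p}\eta_1^\delta$$
in absolute value.

To estimate $\mathcal M$, let $z=x+i\eta$ and $z'=x'+i\eta$. Then
$$|K[G](z,\overline{z'})|\le C\,\frac{1+|G(z)|+|G(z')|}{|x-x'|+\eta},\qquad
u\,(1+|G|)\le C\,(\Psi^*)^2 .$$
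By Minkowski's inequality in $\eta$ and Schur's test in $(x,x')$,
$$\langle\mathcal M\rangle^{1/2}\le C\int_0^{2\eta_1}\eta^\theta
\Bigl(\log\frac1\eta\;\iint_{\mathcal U}\Psi^*_t(x+i\eta)^4\,dx\,dt\Bigr)^{1/2}
d\eta .$$
Writing $(\Psi^*)^4=(\Psi^*)^{4-2p}(\Psi^*)^{2p}$ and using both parts of
\eqref{bounds}, we bound the inner double integral by
$\Lambda_N^{2/p}\bar\eta^{\,-2-2\theta+2\delta}$. Thus
$\langle\mathcal M\rangle^{1/2}\le C\Lambda_N^{1/p}\eta_1^{\delta/2}$.

We conclude that the left side of \eqref{balance} tends to $0$ in probability if
first $N\to\infty$ and then $\eta_1\to0$. This side is $I_1-I_2$ with
\begin{align*}
I_1&=\iiint f(t,x)\,\chi_1'(y)\,
\frac{|\Psi_t(x+iy/M)|^2}{(Ma_N)^\theta\,\phi(a_Ny)}\,dy\,dx\,dt ,\\
I_2&=\iiint f(t,x)\,\chi_2'(y)\,
\frac{(\eta_1y)^\theta\,|e^{\ell_t(x+i\eta_1y)}|^2}{q(Ma_N\eta_1y)}\,dy\,dx\,dt .
\end{align*}
By Lemmas \ref{clt} and \ref{gmc}, $I_2\to\int f\,d\mu$ in the same iterated
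limit. As $I_1$ does not depend on $\eta_1$, we get $I_1\to\int f\,d\mu$ in
probability. The products $f\cdot\chi_1'$ determine vague convergence of positive
measures, and $a_N^\theta\phi(a_Ny)\to a^\theta\phi(ay)>0$ locally uniformly. This
proves the lemma.
\end{proof}

The dependence on $y$ in Lemma \ref{flux} is the Laplace transform of the local
power spectrum of $\widehat Z$. We now extract this spectrum. Let
$\mathcal FF(\xi)=\int F(x)e^{-ix\xi}dx$. Let $|D|$ be the operator with symbol
$|\xi|$, and let $\|\cdot\|_{-1}$ be the norm of the Sobolev space
$H^{-1}(\mathbb R)$.

\begin{lemma}\label{spectrum}
Let $f_N\to f$ in $C_c^\infty(\mathcal U)$ be real, and put
$F_t=f_N(t,\cdot)\widehat Z_t$. Then, in probability,
\begin{align}
M^{-\theta}\int\|F_t\|_{L^2}^2\,dt&\to
\frac{4^\theta\Gamma(\theta)}{\Gamma(2\theta)}\int f^2a^\theta\,d\mu ,\label{S1}\\
M^{-\theta-1}\int\bigl(F_t,|D|F_t\bigr)_{L^2}\,dt&\to
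\frac2{\Gamma(\theta+1)}\int f^2a^{\theta+1}\,d\mu ,\label{S2}\\
M^{-\theta}\int\|F_t\|_{-1}^2\,dt&\to0 .\label{S3}
\end{align}
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that Lemma \ref{flux} holds almost surely,
and we argue pathwise. Extend $\widehat Z_t$ holomorphically by replacing
$\re\Sigma^N_t$ with $\frac12(\Sigma_t^N(z)+\overline{\Sigma^N_t(\bar z)})$, where
$\Sigma^N_t$ is continued analytically across the real axis. For bounded $y$,
$$|\widehat Z_t(x+iy/M)|^2=e^{2ay}\,|\Psi_t(x+iy/M)|^2\,(1+o(1)).$$
The substitution $\xi=a(1-2\sigma)$ gives
$$e^{2ay}a^\theta\phi(ay)=\int e^{2y\xi}\,m_a(d\xi),\qquad
m_a(d\xi):=\frac{2a^{1-\theta}}{\Gamma(\theta)}(a^2-\xi^2)^{\theta-1}
\mathbf 1_{\{|\xi|<a\}}\,d\xi .$$
Let $m=\int f^2m_a\,d\mu$. This is a finite, even, compactly supported measure on
$\mathbb R$ without atoms.

By Cauchy's estimate, \eqref{mono} and Lemma \ref{flux}, we have for all $j\ge0$,
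$y_0>0$ and compact $\mathcal U'\subset\mathcal U$ that
\begin{equation}\label{bern}
M^{-\theta}\iint_{\mathcal U'}\ \sup_{|y|\le y_0}
\bigl|M^{-j}\widehat Z^{(j)}_t(x+iy/M)\bigr|^2\,dx\,dt=O(1),
\end{equation}
where $y$ is complex. Hence the holomorphic functions
$$y\mapsto M^{-\theta}\iint f_N^2\,\widehat Z_t(x+iy/M)\,\widehat Z_t(x-iy/M)
\,dx\,dt$$
are eventually defined and uniformly bounded on each disc. On $]0,\infty[$ they
converge as distributions to $\int e^{2y\xi}m(d\xi)$. By Montel's theorem they
converge locally uniformly on $\mathbb C$, and so do their derivatives at $0$.

The $n$-th derivative at $0$ is
$$M^{-\theta-n}\sum_{j=0}^n\binom nj i^j(-i)^{n-j}
\iint f_N^2\,\widehat Z^{(j)}\widehat Z^{(n-j)}\,dx\,dt .$$
By \eqref{bern}, we may replace $f_N^2\widehat Z^{(j)}\widehat Z^{(n-j)}$ by
$F^{(j)}F^{(n-j)}$ with a total error $O(1/M)$. By Plancherel's formula, the result
is $\int(-2\xi)^n\,m_N(d\xi)$ with the even measure
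$$m_N(d\xi)=\frac{M^{1-\theta}}{2\pi}\int|\mathcal FF_t(M\xi)|^2\,dt\;d\xi .$$
So all moments of $m_N$ converge to those of $m$. Therefore $m_N\to m$ weakly, and
$\int|\xi|\,dm_N\to\int|\xi|\,dm$. Now \eqref{S1} and \eqref{S2} follow from
$$m_a(\mathbb R)=a^\theta\phi(0)=\frac{(4a)^\theta\Gamma(\theta)}{\Gamma(2\theta)},
\qquad\int|\xi|\,m_a(d\xi)=\frac{2a^{\theta+1}}{\Gamma(\theta+1)} .$$
The left side of \eqref{S3} is $\int(1+M^2\xi^2)^{-1}m_N(d\xi)$. It tends to $0$
because $m(\{0\})=0$.
\end{proof}

By polarization and a partition of unity, \eqref{S1} gives \eqref{T1}. On our
probability space this convergence holds in probability.

\section{The signed characteristic polynomial}

It remains to prove \eqref{T2}. On the real axis,
$\partial_x\re\Sigma^N=v_N$ and $\partial_t\re\Sigma^N=a_N^2-v_N^2$. Thus
\eqref{dZ} becomes
\begin{equation}\label{dhat}
\begin{aligned}
d\widehat Z={}&\Bigl(-Ma_N^2\widehat Z-\frac1M\widehat Z''
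-\Bigl(2v_N+\frac{\theta b}M\Bigr)\widehat Z'
-(v_N'+\theta bv_N)\widehat Z\Bigr)dt\\
&+e^{-M\re\Sigma^N}dW .
\end{aligned}
\end{equation}
For real $f\in C_c^\infty(\mathbb L)$ define the continuous local martingale
$$\mathcal N_t(f)=M^{-\theta/2}\int_0^t\!\int f(\tau,x)\,
e^{-M\re\Sigma^N_\tau(x)}\,dW_\tau(x)\,dx .$$
It is constant for large $t$. We call a sequence of random variables
\emph{negligible} if it tends to $0$ in probability.

Test \eqref{dhat} against $f_N/a_N^2$ and integrate by parts in $t$ and $x$. This
gives
$$M^{1-\theta/2}\iint f_N\widehat Z\,dx\,dt
=\mathcal N_\infty(f_N/a_N^2)+M^{-\theta/2}\iint\tilde f_N\,\widehat Z\,dx\,dt ,$$
where $\tilde f_N$ is a coefficient with support in a fixed compact set. By
\eqref{S3} and a partition of unity, the last term is negligible. So it suffices
to study the martingales $\mathcal N$.

\begin{lemma}\label{brackets}
Let $f_N\to f$ in $C_c^\infty(\mathbb L)$ be real.
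\begin{enumerate}
\item[\rm(1)] In probability,
$\displaystyle\langle\mathcal N(f_N)\rangle_\infty\to
\frac{8\pi}{\Gamma(\theta)}\int f^2a^{\theta+1}\,d\mu$.
\item[\rm(2)] For $t>0$ and $z\in\mathbb D$, the covariation of $\mathcal N(f_N)$
and $\int_0^{\,\cdot\,\wedge t}dB_\tau(z^N_\tau)$ has negligible total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume first that the supports lie in a disc $\mathcal U$ as in Lemma
\ref{apriori}. Take $f_0\in C_c^\infty(\mathcal U)$ equal to $1$ near them. By
\eqref{dW}, the quadratic variation has the density
$$2\theta M^{-\theta}\iint f_N(t,x)f_N(t,x')\,\widehat Z_t(x)\widehat Z_t(x')\,
K[G_t](x,x')\,dx\,dx' .$$
On the real axis, $G=v_N+\widehat Z'/(M\widehat Z)$. The function
$s(x-x')-1/(x-x')$ and the divided differences of $v_N$ and $f_N$ are smooth.
With $F=f_N\widehat Z$, the double integral is therefore
$$\frac1M\iint\frac{F(x)F'(x')-F'(x)F(x')}{x-x'}\,dx\,dx'
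+\iint e(t,x,x')\,\widehat Z(x)\widehat Z(x')\,dx\,dx' .$$
Here $e$ is a compactly supported coefficient. To obtain this form we have
integrated by parts in all terms where $\widehat Z'/M$ meets a smooth kernel.

The second integral is bounded by $C\|f_0\widehat Z_t\|_{-1}^2$, so its
contribution is negligible by \eqref{S3}. The first term equals
$\frac{2\pi}M(F,|D|F)_{L^2}$, because convolution with the principal value of $1/x$
has the symbol $-i\pi\operatorname{sgn}\xi$. Now (1) follows from \eqref{S2},
since $4\pi\theta\cdot2/\Gamma(\theta+1)=8\pi/\Gamma(\theta)$.

The covariation in (2) has the density
$$2\theta M^{-\theta/2}\int f_N(\tau,x)\,\widehat Z_\tau(x)\,
K[G_\tau](x,z^N_\tau)\,dx .$$
The points $z_\tau^N$ stay in a compact subset of $\mathbb D$. So
$G_\tau(z^N_\tau)$ is bounded and $s(x\pm z^N_\tau)$ is smooth in $x$. After
integration by parts, the density is
$O(M^{-\theta/2}\|f_0\widehat Z_\tau\|_{-1})$, and (2) follows from \eqref{S3}.

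In general, take a partition of unity so fine that any two pieces either lie in
a common disc $\mathcal U$ or have disjoint supports. In the first case their
covariation is obtained by polarization. In the second case the whole kernel is
smooth, and their covariation is negligible by \eqref{S3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statement \eqref{T1} was proved, in probability, in Section 5. Write
$\mathcal N=\mathcal N(f_N/a_N^2)$. By Lemma \ref{brackets},
$$\langle\mathcal N\rangle_\infty\to\Theta:=\frac{8\pi}{\Gamma(\theta)}
\int f^2a^{\theta-3}\,d\mu\qquad\text{in probability},$$
and $\Theta$ is measurable with respect to $\lambda$. For $n\in\mathbb N$, let
$\mathcal N^n$ be $\mathcal N$ stopped when its quadratic variation reaches $n$.

Let $\Xi$ be a finite real linear combination of real and imaginary parts of the
variables $\lambda_t(z)-\mathbb E\lambda_t(z)$. Let $\Xi^N$ be the same combination
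of the martingales $\int_0^{\,\cdot\,\wedge t}dB_\tau(z^N_\tau)$. By \eqref{lin} and
the proof of Lemma \ref{clt}, $\Xi^N_\infty\to\Xi$ and
$\langle\Xi^N\rangle_\infty\to\mathbb E\,\Xi^2$ in probability, and
$\langle\Xi^N\rangle_\infty$ is uniformly bounded. Hence
$$\exp\Bigl(i(\mathcal N^n+\Xi^N)+\tfrac12\langle\mathcal N^n+\Xi^N\rangle\Bigr)$$
is a uniformly bounded martingale with mean $1$. By Lemma \ref{brackets}(2), the
mixed term in the bracket is negligible. It follows that
$$\mathbb E\Bigl(e^{i\mathcal N^n_\infty}\,e^{(\Theta\wedge n)/2}\,e^{i\Xi}\Bigr)
\longrightarrow e^{-\mathbb E\,\Xi^2/2}=\mathbb E\,e^{i\Xi}.$$
The variables $e^{i\Xi}$ span a dense subspace of the integrable
$\lambda$-measurable variables. So we may replace $e^{i\Xi}$, on both sides, by
$Ye^{-(\Theta\wedge n)/2}$ for any bounded $\lambda$-measurable $Y$. Letting
$n\to\infty$ afterwards, we find
$$\mathbb E\bigl(e^{i\mathcal N_\infty}Y\bigr)\longrightarrow
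\mathbb E\bigl(e^{-\Theta/2}Y\bigr).$$
This is \eqref{T2}, jointly with every sequence which converges in probability to
a $\lambda$-measurable limit. By linearity in $f$, the convergence is also joint
for finitely many test functions.
\end{proof}

\section{Examples}

For $k=1,2$ the theorem applies to matrix-valued Brownian motions. These include
Hermitian Brownian motion started at a deterministic matrix, and the Brownian
motions on $U(N)$, $Sp(N)$ and $GL(N,\mathbb C)/U(N)$, always under assumption
\eqref{start}. We write out two starting configurations for general $k>1/2$.

\begin{example}
Take type $A$ with $\varepsilon=0$, which is Dyson's Brownian motion, and start
all particles at $0$. Then $g_0(\omega)=1/\omega$ and
$$\mathbb L=\{x^2<8t\},\qquad a(t,x)=\frac{\sqrt{8t-x^2}}{4t}.$$
Theorem \ref{main} applies to
$$\widehat Z_t(x)=\Bigl(\frac e{2t}\Bigr)^{N/2}e^{-Nx^2/(8t)}
\prod_{j=1}^N(x-X_{t,j}).$$
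\end{example}

Next take the compact case of type $A$ with $X_{0,j}=2\pi j/N$. This is the
stationary configuration of the freezing limit considered in Section 3 of
\cite{RV}. Here $g_t=-i/2$ and $a=1/2$, and along even $N$ we may take for
$\mathbb L$ the whole half cylinder $t>0$. By Lemma \ref{clt} and \eqref{cov}, the
field $2\re\lambda$ has the mean $\theta t/2$ and, on the real axis, the
covariance
$$2\theta\log\frac{|1-e^{i(x-x')-t-t'}|}{|1-e^{i(x-x')-|t-t'|}|}\,.$$
So, once centered, it is a multiple of the Dirichlet free field with its circle
averages removed. Let $\mu^0=e^{-\theta t/2}\mu$ be the chaos of the centered
field.

As in \cite{RV}, let $X^{\mathit{diff}}_t$ be $X_t$ with its center of gravity
subtracted from each coordinate. Let $e_l$ now denote the $l$-th elementary
symmetric polynomial. For this starting point, $e_l(e^{iX^{\mathit{diff}}_t})$
has mean zero for $0<l<N$. We obtain the limit law of the time averages of the
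middle one.

\begin{corollary}
Let $k>1/2$ and $X_{0,j}=2\pi j/N$. For real $f\in C_c^\infty(]0,\infty[)$ and
even $N\to\infty$,
$$N^{1-\theta/2}\int f(t)\,e_{N/2}\bigl(e^{iX_t^{\mathit{diff}}}\bigr)\,dt
\;\longrightarrow\;
\Bigl(\frac{2^{4-\theta}}{\pi\,\Gamma(\theta)}\int f(t)^2\,d\mu^0(t,x)\Bigr)^{1/2}
\mathcal G$$
in distribution, where $\mathcal G$ is standard normal and independent of $\mu^0$.
\end{corollary}

\begin{proof}
We have $Z_0(z)=\pm2\sin(Nz/2)$. Hence $N(\re\Sigma^N_t(x)-t/4)$ tends to $0$ with
all derivatives, locally uniformly for $t>0$. As $c_N=-(N+\theta)/4$, this means
that
$$\widehat Z_t(x)=(1+o(1))\,e^{\theta t/4}\prod_jS(x-X_{t,j}),$$
with a deterministic factor $1+o(1)$ which converges smoothly. The mean of the
product over $x\in[0,2\pi]$ is $e_{N/2}(e^{iX_t^{\mathit{diff}}})$. Now apply
\eqref{T2} with $f_N\to f(t)e^{-\theta t/4}/(2\pi)$ and $a=1/2$.
\end{proof}

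\begin{remark}
The assumption $k>1/2$ was used in Lemma \ref{gmc} and in \eqref{delta}. For
$k\le1/2$ we have $\gamma\ge2$, so other normalizations are to be expected. This
range, which contains the real symmetric case $k=1/2$, is not treated here.
Neither are limits at a fixed time or at the boundary of $\mathbb L$.
\end{remark}

\end{document}
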